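# The cost of integral action in optimization with non-isolated minimizers

Claude

*Autonomous unpublished manuscript*

**Overparameterized models have whole manifolds of minimizers. Under the Polyak–Łojasiewicz (PL) condition, suitably tuned gradient and heavy-ball methods started near such a manifold converge exponentially to one of its points. For the proportional-integral-derivative accelerated optimizer (PIDAO), the known PL guarantee says only that the loss tends to its minimum in continuous time. Here we determine how far this guarantee can be strengthened, for all gains to which it applies. From almost every initial state, the PIDAO flow converges to no point of a nondegenerate manifold of minimizers. If the manifold is compact, nonconvergent trajectories that approach it have time-averaged loss of exact order $t^{-2}$. Over smooth PL functions in three dimensions, a decreasing curve can bound the loss from below if and only if it is integrable. Finally, on the PL function $(1+x^2)y^2/2$, the semi-implicit PIDAO algorithm fails to drive the loss to zero from almost every initial state, for every sufficiently small constant learning rate.**

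A model with more parameters than data typically fits the data along a continuum of solutions. The PL inequality is the usual substitute for strong convexity in this setting. For a smooth loss, it implies that the minimizers locally form a manifold with positive definite normal Hessian [1, Theorem 2.16 and Corollary 2.17]. It gives exponential rates for gradient descent [2], for heavy-ball dynamics [3,4], and for heavy-ball dynamics with Hessian damping [5].

Chen et al. [6] added the integral of the gradient to the last of these systems. Their optimizer, PIDAO, is

$$\ddot X+a\dot X+k_p\nabla f(X)+k_i\int_0^t\nabla f(X)\,ds+k_d\frac{d}{dt}\nabla f(X)=0. \tag{1}$$

For strongly convex losses and suitable gains, both the error and the integral vanish exponentially. The vanishing of the integral underlies what they call the offset effect, which they associate with the selection of flat minima. For PL losses, their Theorem 3 gives $f(X(t))\to\min f$, with no rate and no limit for $X(t)$. A later derivation gives $\nabla f(X(t))\to0$ for smooth convex losses [7]. The discrete algorithms in [6] are supported by experiments. This leaves a question: does integral action preserve the convergence that the same optimizer has when $k_i=0$?

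Several earlier results bear on it. On strongly convex quadratics, extra integrators worsen the best attainable linear rate [8]. Attouch and Redont [9] studied inertial motion with Hessian damping alone, and proved convergence of bounded trajectories for Morse functions and for convex functions with one minimizer. Friction that fades with time or speed can prevent convergence on a continuum of minimizers [10,11]. Equation (1), however, has constant positive friction.

In this paper, we show that the integral term cancels this friction along the set of minimizers, and we compute the consequences. Theorem 3 of [6] cannot be extended to convergence of the iterates, to any rate for the last iterate, or to the semi-implicit algorithm with a small constant step.

We build on several known ideas. Stiff potentials produce geodesic motion [12], and degenerate dissipative equations often have a slow–fast alternative [13]. Integrability describes the possible decay of convex gradient flows [14]. Our quartic example is the model of Arora, Li and Panigrahi [15]. Its analysis uses delayed loss of stability [16], recently studied for optimizers in [17]. Known stability arguments exclude limits that are too sharp for the step size [18], whereas we exclude every way for the loss to vanish.

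## Results

Throughout, $f$ is smooth, $\min f=0$, and $g=\nabla f(X)$. The PL inequality is $|\nabla f|^2\ge2\mu f$. We write $u\asymp v$ if $u/v$ stays between positive constants. The PIDAO gains are positive and satisfy the hypothesis of [6, Theorem 3]:

$$b:=k_i/a>0,\qquad c:=k_p-ak_d-b>0.$$

Formal statements are in Methods, and proofs are in the Supplementary Information (SI) below.

### Problem setup: linear optimizers with integral action

The *PIDAO flow* (1) is equivalent to

$$\dot X=-bZ-k_dg-cW,\qquad \dot Z=g,\qquad \dot W=-aW+g.$$

Its energy [7] satisfies

$$E=f+\tfrac b2|Z|^2+\tfrac c2|W|^2,\qquad \dot E=-k_d|g|^2-ac|W|^2. \tag{2}$$

If the momentum variable of [6] is written as $-bZ-cW$, the semi-implicit algorithm PIDAO (SI) becomes

$$\begin{gathered}Z_{k+1}=Z_k+hg_k,\qquad (1+ah)W_{k+1}=W_k+hg_k,\\ X_{k+1}=X_k-h(bZ_{k+1}+cW_{k+1}+k_dg_k).\end{gathered} \tag{3}$$

The *state* is $(X,Z,W)$. The *standard start* of [6] at $X_0$ is the state $(X_0,0,-k_d\nabla f(X_0)/c)$.

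We treat both systems together and allow other filters. For $h=0$, let $D=d/dt$. For $h>0$, let $D$ be the forward difference quotient on $h\mathbb N$, and read integrals as Riemann sums. Consider

$$DX=-bZ-\mathsf Kg-\mathsf CW,\qquad DZ=g,\qquad DW=\mathsf AW+\mathsf Bg. \tag{4}$$

Here $b>0$, and $(\mathsf A,\mathsf B,\mathsf C,\mathsf K)$ is an exponentially stable scalar filter of finite order, applied to each coordinate. Put $\beta=\mathsf K-\mathsf C\mathsf A^{-1}\mathsf B-hb$. For both (1) and (3), $\beta=k_d+c/a>0$.

### PIDAO almost never stops on a manifold of minimizers

Let $M$ be a uniformly nondegenerate manifold of minimizers, across which (4) is stable. A trajectory that stays close to the equilibria on $M$ either stops exponentially fast or drifts forever (Theorem 1). To leading order, the drift follows geodesics of $M$, and its deceleration is at most cubic in the speed. Provided the update is nonsingular, the states that stop form a null set.

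Standard starts also form a null set, so they need a separate argument. For the flow, almost all of them drift near any minimizer where the sharpness $\operatorname{tr}\nabla^2f$ has nonzero derivative along $M$ (Theorem 2). The presence of flatter minima nearby is thus enough to prevent convergence.

### The loss follows an inverse-square law on compact manifolds

When $M$ is compact, no drifting trajectory of a stabilizing optimizer (4) that approaches $M$ has loss $o(t^{-2})$. For PIDAO, the mean loss on $[t,2t]$ has exactly the order $t^{-2}$ (Theorem 3). If $M$ is a sphere of radius $R$, then

$$t\,|\nabla f(X(t))|\longrightarrow \frac{aR}{2(k_p-k_i/a)}.$$

This limit depends neither on the shape of the loss around the sphere nor on the initial state. It stays positive as $k_i\downarrow0$, although convergence is exponential at $k_i=0$.

### Integrability is the exact worst case under the PL condition

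By (2), the loss along the flow is integrable in time for every PL function. Theorem 4 shows that this is sharp in $\mathbb R^3$, even with a Lipschitz gradient and condition number arbitrarily close to one. Every decreasing integrable curve is, up to a constant, an eventual lower bound for some such loss. Along a sequence of times, the decay can be arbitrarily slow.

### PIDAO overshoots flat minima, and its discretization can fail to minimize

Consider

$$f(x,y)=\tfrac12(1+x^2)y^2. \tag{5}$$

This function is PL with $\mu=1$, and the minimizer $(x,0)$ has sharpness $1+x^2$. Gradient descent converges exponentially whenever $h\max\{1+x_0^2,y_0^2\}\le1$.

From a standard start with $x_0\ne0$ and small $y_0\neq0$, the flow is pushed toward the flattest minimizer. It passes $x=0$ and never stops, so the sharpness grows like $t^2$. The discrete algorithm cannot follow it, because (3) loses stability at the sharpness

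$$\lambda_h=\frac{2}{h\left[k_d+hb/2+hc/(2+ah)\right]}.$$

Whenever $\lambda_h>1$, its loss fails to tend to zero from almost every initial state (Theorem 5).

## Discussion

The integral $Z$ acts as a second momentum that only the gradient can change. Near a manifold of minimizers the gradient is almost normal, so a tangential residue in $Z$ dissipates only through the curvature of the manifold. This mechanism gives a push toward flat minima, consistent with the observations in [6]. It also keeps the optimizer from remaining there.

Our results concern long times and constant gains, so they do not conflict with finite training experiments. They do not cover decaying gains, the adaptive algorithm, or the Enhanced PIDAO of [6], whose integral also contains $\dot X$. The gradient of (5) is not globally Lipschitz, which Theorem 3 of [6] does not require. Our failure result for (3) applies to standard starts after arbitrarily small noise in three gradients. We have not proved it for noiseless standard starts.

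## Methods

### Valleys and stabilizing optimizers

A *valley* is a closed submanifold $M\subset\mathbb R^n$ of minimizers, of dimension $1\le d<n$, with two properties.

1. The eigenvalues of $\nabla^2f$ on the normal spaces of $M$ lie in some interval $[\mu,L]$ with $\mu>0$.
2. On a tube of fixed radius around $M$, the nearest-point projection $\pi$ is smooth, and $\nabla^2f$, $\nabla^3f$, $\nabla\pi$ are bounded. Also $|\nabla^2\pi|+|\nabla^3\pi|+|\nabla\omega|\le C\omega$ for some smooth, bounded weight $\omega>0$.

For compact $M$, property 2 holds with $\omega=1$. Along a trajectory we write

$$p=\pi(X),\quad P=\nabla\pi(p),\quad \mathrm{II}=\nabla^2\pi(p)[PZ,PZ],\quad \varepsilon=|X-p|+|Z|+|W|.$$

Thus $P$ is the tangent projector, and the normal vector $\mathrm{II}$ is the second fundamental form evaluated on $PZ$.

The optimizer (4) is *stabilizing* if it is exponentially stable on $\lambda x^2/2$ for all $\lambda\in[\mu,L]$. The PIDAO flow always is, by the Routh criterion $(a+\lambda k_d)k_p>k_i$. Algorithm (3) is stabilizing if $L<\lambda_h$ (SI Section E).

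The optimizer is *nonsingular* if $h=0$, or if its update has nonzero Jacobian determinant almost everywhere. Preimages of null sets are then null. For (3), the determinant is $(1+ah)^{-n}\det(I-hk_d\nabla^2f)$.

### Stopping and drifting

**Theorem 1.** *Let $M$ be a valley and let (4) be stabilizing. There are $\delta,\gamma,C>0$ such that every trajectory with $\sup_t\varepsilon(t)\le\delta$ has one of two behaviors.*

*(a) It stops: $\varepsilon(t)\le C\varepsilon(0)e^{-\gamma t}$, and $X$ converges.*

*(b) It drifts: $X$ has no limit, $\liminf t|Z|^2>0$, and for all large $t$,*

$$\begin{aligned}Z&=PZ+O(|Z|^2), & DX&=-bZ+O(|Z|^2),\\ g&=-b\,\mathrm{II}+O(\omega|Z|^3), & D|Z|^2&=-2b\beta|\mathrm{II}|^2+O(\omega^2|Z|^5).\end{aligned} \tag{6}$$

*The constants in (6) do not depend on the trajectory. If (4) is also nonsingular, the set of all initial states for which $X$ converges to a point of $M$ is null.*

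**Theorem 2.** *Let $M$ be a valley, and suppose that $\operatorname{tr}\nabla^2f$ has nonzero derivative along $M$ at $p_0$. For almost every $X_0$ in a neighborhood of $p_0$, the PIDAO flow from the standard start at $X_0$ drifts.*

The proofs are in SI Sections A and B.

### Exact rate on compact valleys

**Theorem 3.** *Let $M$ be a compact valley and let (4) be stabilizing. Suppose that $\operatorname{dist}(X,M)\to0$ and that $X$ has no limit. Then $\liminf t\int_t^\infty f(X)>0$. If $\beta>0$, then*

$$f(X(t))=O(t^{-2}),\qquad \frac1t\int_t^{2t}f(X)\asymp t^{-2},\qquad \int_0^t|DX|\asymp\sqrt t .$$

*If $\beta>0$ and $M$ is a round sphere of radius $R$, then $t|g|\to R/(2\beta)$.*

The proof is in SI Section C.

### Exact worst case under the PL condition

For $0<\epsilon<1$, let $\mathcal C_\epsilon$ consist of the smooth functions on $\mathbb R^3$ with $\min f=0$ that satisfy $|\nabla f|^2\ge2(1-\epsilon)f$ and $\|\nabla^2f\|\le1+\epsilon$ everywhere.

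**Theorem 4.** *Fix the gains of the PIDAO flow, $\epsilon$, and a nonincreasing function $r:[0,\infty)\to(0,\infty)$.*

*(i) Some $f\in\mathcal C_\epsilon$ and some standard start give $\liminf f(X(t))/r(t)>0$ if and only if $\int_0^\infty r<\infty$.*

*(ii) If $r\to0$, some $f\in\mathcal C_\epsilon$ and some standard start give $\limsup f(X(t))/r(t)=\infty$.*

The proof is in SI Section D.

### A quartic counterexample

**Theorem 5.** *Let $f$ be the function (5).*

*(i) Fix $x_0\ne0$. For all sufficiently small $y_0\ne0$, the PIDAO flow from the standard start satisfies $\int_0^t\partial_xf\to z_\infty$ and $x(t)/t\to-bz_\infty$, where $x_0z_\infty>0$.*

*(ii) Let $h>0$ satisfy $\lambda_h>1$. For almost every initial state in $\mathbb R^6$, algorithm (3) has $\limsup_k f(X_k)>0$. The same holds almost surely from any fixed state if the first three gradients receive additive noise with a joint density.*

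The proof is in SI Section E.

## Supplementary Information

### A. The alternative in Theorem 1

We use a standard device for slowly varying systems [19]. On a compact set of stable matrices, the Lyapunov equation defines uniformly equivalent norms that depend in a Lipschitz way on the matrix. Each matrix contracts its own norm at a uniform rate, and this contraction survives sufficiently slow variation of the matrix.

Constants in this section do not depend on $\delta$ or the trajectory. For $h=0$, derivatives of norms are upper right derivatives.

**The fast variables.** Put $H=\nabla^2f(p)$, $\xi=X-p$, $\zeta=Z-PZ$ and $Y=(\xi,\zeta,W)$. Then $\varepsilon\asymp|Y|+|Z|$, $PH=0$, and

$$g=H\xi+O(|Y|^2),\qquad DX=-bPZ+O(|Y|).$$

Let $\mathcal R=\varepsilon|Y|+\omega|Z|^3$. Taylor expansion of $\pi$ and $\nabla\pi$ gives

$$Dp=P\,DX+\tfrac{hb^2}2\mathrm{II}+O(\mathcal R),\qquad DP=\nabla^2\pi(p)[Dp,\cdot]+O(\omega\varepsilon^2).$$

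Hence $D(PZ)=(DP)Z+(P+hDP)g=-b\,\mathrm{II}+O(\mathcal R)$. Up to errors $O(\mathcal R)$,

$$\begin{aligned}D\xi&=-b\zeta-\mathsf KH\xi-(I-P)\mathsf CW-\tfrac{hb^2}2\mathrm{II},\\ D\zeta&=H\xi+b\,\mathrm{II},\qquad DW=\mathsf AW+\mathsf BH\xi.\end{aligned} \tag{7}$$

Add the terms $-P\xi/(1+h)$ and $-P\zeta/(1+h)$, both zero along the trajectory, to the first two equations. The system becomes

$$DY=\mathcal A(p)Y+F+O(\mathcal R),\qquad F=(-\tfrac{hb^2}2\mathrm{II},\,b\,\mathrm{II},\,0).$$

The matrix $\mathcal A(p)$ splits along the eigenspaces of $H$. Its normal blocks are stable by hypothesis, and its tangent blocks are stable by construction. These matrices lie in a compact set of stable matrices, and $|Dp|\le C\delta$. In the associated norms, for small $\delta$,

$$D\|Y\|\le-3\gamma\|Y\|+\gamma K\phi,\qquad \phi:=\omega|Z|^2, \tag{8}$$

with fixed $K,\gamma>0$ and $3\gamma h<1$. Since $Pg=O(|Y|^2)$, we also have

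$$D|Z|^2=2\langle\zeta,g\rangle+h|g|^2+O(|Z||Y|^2)=O(|Y|^2). \tag{9}$$

Thus $|D\phi|\le C\delta(\phi+\|Y\|)$. For small $\delta$, it follows that

$$D(\|Y\|-K\phi)\le-2\gamma(\|Y\|-K\phi).$$

The region $\|Y\|\le K\phi$ is therefore forward invariant.

**Stopping.** If the trajectory never enters this region, (8) gives $D\|Y\|\le-2\gamma\|Y\|$. Since $\phi<\|Y\|/K$ and $\omega(t)\ge\omega(0)e^{-C\delta t}$, we obtain $Z\to0$. By (9),

$$|Z(t)|^2\le C\int_t^\infty|Y|^2\le C|Y(t)|^2,$$

which proves (a). If the trajectory enters with $Z=0$, it has reached an equilibrium, and the same estimates hold.

**Drifting.** Otherwise it enters with $Z\ne0$. From then on $Y=O(\omega|Z|^2)$, which gives the first line of (6). By (9), $|D|Z|^2|\le C|Z|^4$. So $Z$ never vanishes, and $|Z|^{-2}$ grows at most linearly.

Also $|DZ|\le C|Z|^2$. Fix a small $\ell>0$. Over a time $\ell/|Z(t)|$, rounded up to the grid, $Z$ changes by at most $|Z(t)|/4$. During that time $X$ moves by at least $b\ell/2$, so $X$ has no limit.

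Let $Y_*=-\mathcal A^{-1}F$. It is quadratic in $Z$, and its coefficients and their derivatives in $p$ are $O(\omega)$. Hence $DY_*=O(\omega|Z|^3)$, and

$$D\|Y-Y_*\|\le-3\gamma\|Y-Y_*\|+C\omega|Z|^3.$$

The relative rate of change of $\omega|Z|^3$ is $O(\delta)$. So eventually $Y=Y_*+O(\omega|Z|^3)$, with a uniform constant. Setting the right sides of (7) to zero gives

$$H\xi_*=-b\,\mathrm{II},\qquad \zeta_*=(\beta+hb/2)\,\mathrm{II}.$$

Substitution in $g=H\xi+O(|Y|^2)$ and in (9) proves the second line of (6). ∎

### B. Stopping is exceptional

Write (4) as $Ds=\mathcal F(s)$, and let $\bar p=(p,0,0)$.

**Lemma 1.** *Let $M$ be any manifold of minimizers of dimension $d\ge1$, and let (4) be nonsingular. The states whose trajectories converge exponentially to some $\bar p$ with $p\in M$ form a null set.*

*Proof.* We use the Lyapunov–Perron method. Fix $p_0\in M$, with tangent projector $P_0$. Let $\mathcal L=\nabla\mathcal F(\bar p_0)$, with stable subspace $E^s$ and spectral projection $\Pi$.

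For small $\gamma'>0$, work with functions $\eta$ for which $e^{\gamma't}(|\eta|+|D\eta|)$ is bounded. The map $\eta\mapsto(D\eta-\mathcal L\eta,\Pi\eta(0))$ is an isomorphism onto the product of the corresponding weighted space and $E^s$. To invert it, integrate the stable part forward from $0$ and the rest backward from $\infty$.

Apply the implicit function theorem to $D\eta=\mathcal F(\bar p+\eta)$, $\Pi\eta(0)=\sigma$. It gives a unique small solution, smooth in $(p,\sigma)\in M\times E^s$ near $(p_0,0)$. The states $\bar p+\eta(0)$ form a manifold $\Sigma$ with tangent space $T_{p_0}M\oplus E^s$ at $\bar p_0$.

The linearized system conserves $P_0Z$, so this tangent space lies in $\{P_0Z=0\}$. Thus $\Sigma$ has codimension at least $d$. Take $\gamma'=1/j$ and, for each $j$, a countable subcover of the resulting neighborhoods in $M$. Every exponentially convergent trajectory meets one of these countably many manifolds at an integer time, or grid time if $h>0$. Their preimages are null. ∎

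**Lemma 2.** *If $X$ is bounded and $g\to0$ in (4), then $Z,W\to0$.*

*Proof.* Stability of the filter gives $W\to0$. For each fixed $T$, we have $X(t+T)-X(t)=-bTZ(t)+o(1)$. Hence $\limsup|Z|\le C/T$. ∎

**End of the proof of Theorem 1.** If $X\to p\in M$, Lemma 2 shows that Section A applies to a tail of the trajectory. The tail cannot drift, so it converges exponentially. Apply Lemma 1. ∎

**Proof of Theorem 2.** Near $M$ we have $E\asymp\varepsilon^2$. By (2), a standard start near $p_0$ keeps $\varepsilon\le C\varepsilon(0)\le\delta$ forever. If it stops, estimate (a) places its initial state on $\Sigma$.

Since the flow is stabilizing, $E^s$ has codimension $2d$. The tangent space of $\Sigma$ is therefore all of $\{P_0Z=0\}$. Locally, $\Sigma$ is a graph $P_0Z=\varphi(X,(I-P_0)Z,W)$ with $\nabla\varphi(\bar p_0)=0$. Stopping thus requires

$$\Phi(X_0):=\varphi(X_0,0,-k_d\nabla f(X_0)/c)=0.$$

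Let $e$ be a unit normal eigenvector of $\nabla^2f(p_0)$. Consider the trajectory on $\Sigma$ with $X_0=p_0+\tau e$, $Z_0=\Phi(X_0)$ and the standard $W_0$. The $\tau$-derivative of its initial state at $\tau=0$ lies in $E^s$. Its limit is therefore $p_\tau=p_0+O(\tau^2)$, and

$$X(t)=p_\tau+\tau\chi(t)e+O(\tau^2e^{-\gamma't}).$$

Here $\chi$ solves the scalar linearized system, with $\chi(0)=1$. Since $Z\to0$, we have $\Phi(X_0)=-\int_0^\infty P_0g$. Expanding $g$ at $p_\tau$ and using $P_0\nabla^2f(p_\tau)=O(\tau^2)$ gives

$$\partial_e^2\Phi(p_0)=-\Big(\int_0^\infty\chi^2\Big)\,P_0\nabla^3f(p_0)[e,e].$$

Differentiating $\langle Hv,v\rangle=0$ along $M$, for a tangent field $v$, shows that $P_0\nabla^3f(p_0)[v,v]=0$. So the sum of $P_0\nabla^3f(p_0)[e,e]$ over a normal eigenbasis is the tangential gradient of $\operatorname{tr}\nabla^2f$, which is nonzero.

For some $e$, a component of $\partial_e^2\Phi$ is then nonzero on a ball around $p_0$. Each line parallel to $e$ contains at most two zeros of $\Phi$ in that ball. Fubini's theorem finishes the proof. ∎

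### C. Proof of Theorem 3

By Lemma 2 and Theorem 1, $Z\to0$ and the trajectory drifts. Fix $\ell$ with $b\ell/2>\operatorname{diam}M$. Consider a late window $[t,t+T]$, where $T=\ell/|Z(t)|$ is rounded up to the grid. Since $D|Z|^2=O(|Z|^4)$, we have $|Z|=(1+o(1))|Z(t)|$ on this window.

If $\int_t^{t+T}|g|\le|Z(t)|/2$, then (6) shows that $X$ moves by at least $b\ell/2-o(1)$. This is impossible because $X$ approaches $M$. By Cauchy–Schwarz,

$$\int_t^{t+T}|g|^2\ge\frac{|Z(t)|^2}{4T}\asymp T|Z(t)|^4.$$

Also $|g|\le C|Z|^2$, and $f\asymp|g|^2$ near $M$. Hence

$$\int_t^{t+T}f\asymp\int_t^{t+T}|g|^2\asymp\int_t^{t+T}|Z|^4. \tag{10}$$

Summing over consecutive windows and using $\liminf t|Z|^2>0$ proves the first claim.

Let $\beta>0$. By (6), $D|Z|^2=-(2\beta/b)|g|^2+O(|Z|^5)$. By (10), $|Z|^{-2}$ increases by an amount comparable to $T$ on each late window. Thus $|Z|^2\asymp1/t$ and $T\asymp\sqrt t$. The three displayed estimates follow from (6) and (10).

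On a sphere, $|\mathrm{II}|=|PZ|^2/R$. Then $D|Z|^{-2}\to2b\beta/R^2$, and $|g|\sim b|Z|^2/R\sim R/(2\beta t)$. ∎

### D. Proof of Theorem 4

Necessity in (i) follows from (2), which gives $\int_0^\infty f\le E(0)/(2\mu k_d)$ with $\mu=1-\epsilon$. For the other claims we build a helical valley with prescribed curvature.

**The loss.** Let $\kappa_0>0$ be bounded and even, with $\log\kappa_0$ Lipschitz. Let $\varphi$ be a smooth, compactly supported probability density, and put $\kappa=\kappa_0*\varphi$. Then $\kappa\asymp\kappa_0$ and $|\kappa^{(j)}|\le C_j\kappa$.

Choose a smooth $\psi>0$ that equals $1$ outside $[-1,1]$ and has $\psi'(0)\ne0$. For small $\alpha>0$, define $\Gamma:\mathbb R\to\mathbb C=\mathbb R^2$ by $\Gamma(0)=0$ and

$$\Gamma'(x)=\alpha\psi(x)\exp\Big(i\int_0^x\kappa\Big).$$

Take a smooth $\rho(w)\ge0$ that equals $0$ for $|w|\le1$ and $|w|$ for $|w|\ge2$. Set

$$\Theta(x,w)=\Big(x,\;w+\int\Gamma(x-\rho(w)s)\varphi(s)\,ds\Big).$$

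Then $\|\nabla\Theta-I\|\le C\alpha$. Also $|\nabla^2\Theta|\le C\alpha/(1+|w|)$, by one integration by parts in $s$ when $|w|\ge2$. For small $\alpha$, the map $\Theta$ is a diffeomorphism of $\mathbb R^3$.

Define $f$ by $f\circ\Theta=|w|^2/2$. Regard $w$ as a function of $X$, with Jacobian $J$. Then $\nabla f=J^\top w$ and $\nabla^2f=J^\top J+w\cdot\nabla^2w$. The bounds on $\Theta$ give $f\in\mathcal C_\epsilon$ once $\alpha$ is small. Fix such an $\alpha$.

**The valley.** The minimizers form the graph $M$ of $\Gamma$, and $f(x,y)=|y-\Gamma(x)|^2/2$ near $M$. Since $\Gamma'$ and $\Gamma''$ are bounded, $\pi$ is smooth on a uniform tube. Writing $\pi(x,y)=(\tau,\Gamma(\tau))$ and $T=(1,\Gamma'(\tau))$, we have

$$\nabla\pi=\frac{TT^\top}{|T|^2-\langle y-\Gamma(\tau),\Gamma''(\tau)\rangle}.$$

Every term in the first two derivatives of this expression contains some $\Gamma^{(j)}$ with $j\ge2$, and these are $O(\kappa)$. So $M$ is a valley with $\omega=\kappa(x)$. Its curvature is $\alpha\kappa/(1+\alpha^2)$ for $|x|\ge1$.

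On $M$ we have $\operatorname{tr}\nabla^2f=2+\alpha^2\psi^2$, so Theorem 2 applies at the origin. Choose a drifting standard start with $E(0)$ so small that, for $|x|\ge2$, the errors in (6) are at most half the main terms.

The first coordinate then moves in one direction at late times, with speed comparable to $|Z|$. Since $\int|Z|=\infty$, its modulus $u$ tends to infinity. Equation (6) gives $d|Z|^{-1}/du\asymp\kappa_0(u)^2$. With $\Lambda(u)=1+\int_0^u\kappa_0^2$, we obtain for large $t$

$$\dot u\asymp\frac1{\Lambda(u)},\qquad f(X(t))\asymp\frac{\kappa_0(u)^2}{\Lambda(u)^4}. \tag{11}$$

**Part (i).** Let $r$ be integrable, and set

$$\tilde r(\tau)=\frac2{\tau^2}\int_0^\tau s\,r(s)\,ds,\qquad Q(\tau)=\int_\tau^\infty\tilde r.$$

Then $\tilde r\ge r$ is nonincreasing and integrable, and $\tau^2\tilde r$ is nondecreasing. Hence $Q\ge\tau\tilde r\ge\tilde r(1)/\tau$ for $\tau\ge1$.

Define $u_0(\tau)=\int_1^\tau\sqrt Q$, which tends to infinity. Put $\kappa_0(\pm u_0(\tau))=\sqrt{\tilde r(\tau)}/Q(\tau)$. This choice is allowed, because

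$$\kappa_0\le\frac1{\tau\sqrt{\tilde r}}\le C,\qquad |(\log\kappa_0)'|\le\frac2{\tau\sqrt Q}\le C.$$

Moreover, $\Lambda(u_0(\tau))=1+\int_1^\tau\tilde rQ^{-3/2}\asymp Q(\tau)^{-1/2}$. Define $\tau(t)$ by $u(t)=u_0(\tau)$. By (11), $\dot\tau\asymp1$ and $f(X(t))\asymp\tilde r(\tau)\asymp\tilde r(t)\ge r(t)$.

**Part (ii).** Choose positive $u_j\uparrow\infty$ with $r(\sqrt{u_j})\le j^{-5}$, and let $\kappa_0(x)=\max_je^{-||x|-u_j|}$. Then $\kappa_0(u_j)=1$ and $\Lambda(u_j)\le1+j$. The speed is bounded, so for large $j$ the trajectory reaches $u=u_j$ at a time $t_j\ge\sqrt{u_j}$. By (11), $f(X(t_j))/r(t_j)\ge j/C$. ∎

### E. Proof of Theorem 5

Let $z,w$ be the $x$-components of $Z,W$, and let $q=\partial_xf=xy^2$. Note that $|q|\le f$.

**Part (i).** By (2), $\int_T^\infty|q|\le E(T)/(2k_d)$. So $z\to z_\infty$, both $q$ and $w$ are integrable, and $x(t)/t\to-bz_\infty$.

On a fixed interval $[0,T]$, as $y_0\to0$, we have $x=x_0+O(y_0^2)$ and $y=y_0\chi+o(y_0)$. Here $\chi$ solves the stable linear system with curvature $1+x_0^2$, and $\chi(0)=1$. Also $E(T)/y_0^2$ tends to the energy of that linear solution, which vanishes as $T\to\infty$. Therefore $z_\infty/y_0^2\to x_0\int_0^\infty\chi^2$. ∎

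**Part (ii).** We show that if the loss tends to zero, then $x_k$ has a limit in $[-\infty,\infty]$. We then show that each kind of limit occurs only on a null set.

*Step 0: the linear system.* Let $S$ be the forward shift. The iterates satisfy $\mathsf d(S)X+\mathsf n(S)g=0$, where

$$\begin{aligned}\mathsf d(\sigma)&=(\sigma-1)^2((1+ah)\sigma-1),\\ \mathsf n(\sigma)&=h\big[k_d(\sigma-1)^2+hk_p\sigma(\sigma-1)+h^2k_i\sigma^2\big].\end{aligned}$$

The zeros of $\mathsf n$ are $1/(1-hs)$ with $k_ds^2+k_ps+k_i=0$, so they lie in the open unit disc. Moreover,

$$\frac{\mathsf n}{\mathsf d}=\frac h{\sigma-1}\Big[k_d+\frac{hb\sigma}{\sigma-1}+\frac{hc\sigma}{(1+ah)\sigma-1}\Big]. \tag{12}$$

At $\sigma=e^{i\vartheta}\neq1$, the imaginary part of (12) is $-\sin\vartheta$ times a positive function. Hence, for $\lambda>0$, the polynomial $\mathsf d+\lambda\mathsf n$ has a root on the unit circle only when $\lambda=\lambda_h$. That root is $-1$, and it is simple.

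For small $\lambda$, one root is near $1/(1+ah)$. The other two are conjugate, with squared modulus $1-h\beta\lambda+o(\lambda)$. By continuity, all roots lie inside the disc for $0<\lambda<\lambda_h$. Put $x_h=\sqrt{\lambda_h-1}>0$.

The $y$-components of the state form a vector $U_k\in\mathbb R^3$ with $U_{k+1}=\mathcal M(x_k)U_k$. The eigenvalues of $\mathcal M(x)$ are the roots of $\mathsf d+(1+x^2)\mathsf n$.

By (3), $Z_k$ and $W_k$ are fixed linear combinations of $X_k,X_{k+1},X_{k+2},g_k,g_{k+1}$. Thus $(X_0,X_1,X_2)$ are smooth global coordinates on the state space. The Jacobian determinant of the update is a nonzero polynomial, so it suffices to place a tail of each orbit in a null set.

*Step 1: decay away from $\pm x_h$.* Assume from now on that $f(X_k)\to0$. Put $m_k=1/(1+x_k^2)$ and $G_k=y_k/m_k$. Then

$$\mathsf n(S)G=-\mathsf d(S)(mG),\qquad \mathsf d(S)x=-\mathsf n(S)q,\qquad q=xm^2G^2. \tag{13}$$

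Since $mG=y\to0$ and $\mathsf n$ is stable, $G\to0$. Hence $U\to0$.

Fix $\bar m\in[0,1]$ with $\bar m\ne1/\lambda_h$. There are $\eta,C>0$ and $\theta<1$ with the following property. If $|m_k-\bar m|\le\eta$ and $|G_k|\le\epsilon$ on $[k_0,k_1]$, where $k_1\le\infty$, then on that interval

$$|G_k|\le C\epsilon\,(\theta^{k-k_0}+\theta^{k_1-k}). \tag{14}$$

To see this, let $\tilde G$ equal $G$ on the interval and zero elsewhere. The sequence

$$(\mathsf n+\bar m\mathsf d)(S)\tilde G+\mathsf d(S)((m-\bar m)\tilde G)$$

is $O(\epsilon)$ and is supported within three steps of the endpoints. The polynomial $\mathsf n+\bar m\mathsf d$ has no zero on the unit circle, so its inverse is convolution with an exponentially decaying kernel. For small $\eta$ and $\theta$ near $1$, the Neumann series converges both in $\ell^\infty(\mathbb Z)$ and in the norm weighted by $\theta^{|k-k_0|}+\theta^{|k_1-k|}$. This proves (14).

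*Step 2: $x_k$ has a limit in $[-\infty,\infty]$.* Put $v_k=x_{k+1}-x_k$ and $\alpha_k=v_{k+1}-v_k$. By (13),

$$(1+ah)\alpha_{k+1}=\alpha_k-(\mathsf n(S)q)_k, \tag{15}$$

so $\alpha_k\to0$. Suppose that $x_-:=\liminf x_k<x_+:=\limsup x_k$. Below, $o(1)$ refers to $k_0\to\infty$.

First assume that $x_+\ne\pm x_h$, allowing $x_+=\infty$. Let $\bar m=1/(1+x_+^2)$. Choose $x'<x''$ in $(x_-,x_+)$ so close to $x_+$ that (14) applies on late intervals where $x_k>x'$. There are arbitrarily late maximal intervals $[k_0,k_1]$ of this kind on which the maximum $x_{k_*}$ exceeds $x''$. By (14) and (15), after enlarging $\theta$,

$$|\alpha_k|\le o(1)(\theta^{k-k_0}+\theta^{k_1-k})\qquad(k_0-1\le k\le k_1).$$

At the maximum, $v_{k_*-1}\ge0\ge v_{k_*}$, so both have modulus at most $|\alpha_{k_*-1}|$. If $k_*$ is nearer to $k_0$, summing backward gives $|v_k|\le o(1)\theta^{k-k_0}$ for $k_0-1\le k<k_*$. Then $x_{k_*}-x_{k_0-1}=o(1)$, although this difference is at least $x''-x'$. If $k_*$ is nearer to $k_1$, summing forward gives the same contradiction.

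By symmetry, the only remaining case is $x_\pm=\pm x_h$. Then $x$ is bounded, and $\alpha\to0$ implies $v\to0$. Take a late passage $[k_0,k_0+N]$ from $-x_h/2$ to $x_h/2$ whose intermediate iterates stay between these values.

The matrices $\mathcal M(x_k)$ vary slowly. They are uniformly stable during the passage and have spectral radius at most $1+o(1)$ afterward. Apply the device of Section A to $\mathcal M$ during the passage, and to $\theta^{1/2}\mathcal M$ afterward. For a fixed $\theta<1$ and $0\le j\le N$, it gives

$$|U_{k_0+j}|\le o(1)\theta^j,\qquad |U_{k_0+N+j}|\le o(1)\theta^{N-j/2}.$$

Thus $|U_{k_0+j}|\le o(1)\theta^{j/4}$ for all $j\le2N$. By (15), $|\alpha_{k_0+j}|\le o(1)\theta_1^j$ for $j\le2N-2$, with a fixed $\theta_1<1$. Therefore

$$|x_{k_0+2N}-2x_{k_0+N}+x_{k_0}|\le\sum_{j=0}^{2N-2}(j+1)|\alpha_{k_0+j}|=o(1).$$

This gives $x_{k_0+2N}=\tfrac32x_h+o(1)$, contradicting $x_+=x_h$.

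*Step 3: a finite limit other than $\pm x_h$.* By (14) with $k_1=\infty$, $G$ decays exponentially. So do $\alpha$, $v$, and the distance of the state from its limit. Lemma 1 shows that these orbits form a null set.

*Step 4: an infinite limit.* A tail of the orbit starts in the closed set

$$\mathcal E=\{\text{states with }m_k\le\eta\text{ and }|G_k|\le\eta\text{ for all }k\ge0\},$$

where $\eta$ is small. On $\mathcal E$, estimate (14) with $\bar m=0$ gives $|G_k|\le C\eta\theta^k$.

Take two orbits in $\mathcal E$ with the same $x_0,x_1,x_2,y_0,y_1$. Denote their differences by $\delta$, and put $\Xi=\sup_k|\delta G_k|$. The functions $m$ and $xm^2$ of $x$ are bounded and Lipschitz. By (13),

$$|\delta x_k|\le Ck\sum_{j<k}|\delta q_j|\le Ck\eta\sum_{j<k}\theta^j(\Xi+|\delta x_j|).$$

For small $\eta$, induction gives $|\delta x_k|\le k\Xi$. Since $\mathsf n$ is stable of degree two and $\delta G_0=\delta G_1=0$,

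$$\Xi\le C\sup_k|\delta(mG)_k|\le C\eta\,\Xi\,\big(1+\sup_kk\theta^k\big).$$

Hence $\Xi=0$. Every line in the direction of the coordinate $y_2$ meets $\mathcal E$ at most once, so $\mathcal E$ is null.

*Step 5: the limit $x_h$.* The case $-x_h$ is symmetric. Here we use a volume argument in logarithmic coordinates.

Let $e$ be the eigenvector of $\mathcal M(x_h)$ for $-1$. By (3), its position component is nonzero, and we normalize it to $1$. Write $U=Ae+U^s$, with $U^s$ in the stable plane. Since $\mathcal M(x_k)\to\mathcal M(x_h)$, the cone $|U^s|\le|A|$ is eventually invariant in an adapted norm. If the orbit eventually stays outside it, or reaches $U=0$, then $U$ decays exponentially, and we conclude as in Step 3. Otherwise, $A_k\ne0$ for large $k$, and $s_k:=U^s_k/A_k\to0$.

The sign of $A$ does not affect the other variables, so we use the coordinates $(x,z,w,s,\ell)$ with $\ell=\log|A|$. In one step, the new $s$ and the increment of $\ell$ are smooth functions of $(x,s)$. The new $(x,z,w)$ is linear in $(x,z,w,q)$, and $q$ is $e^{2\ell}$ times a smooth positive function of $(x,s)$. With

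$$\hat x=x-x_h+(\beta+hb)z-(c/a)w,$$

equation (3) gives exactly

$$\hat x_{k+1}=\hat x_k-hbz_k,\qquad z_{k+1}=z_k+hq_k. \tag{16}$$

As $(\hat x,z,w,s,e^\ell)\to0$, the Jacobian of the update tends to a block triangular matrix. This matrix has the eigenvalue $1$ three times, and three eigenvalues inside the unit disc. Replace $(w,s)$ by $\varsigma=(w,s)+{}$a linear function of $(\hat x,z)$, and $\ell$ by $\hat\ell=\ell+{}$a linear function of $\varsigma$, so that the limit becomes block diagonal. Call its blocks $T_\infty$, acting on $u=(\hat x,z,\hat\ell)$, and $S_\infty$, acting on $\varsigma$.

Choose norms with $\|S_\infty\|\,\|T_\infty^{-1}\|<1$, and let

$$\Omega=\{|\hat x|,|z|,|\varsigma|,e^{\hat\ell}\le\eta\}.$$

This set is convex, and on it the Jacobian is within $O(\eta)$ of its limit. For small $\eta$, the update therefore preserves the cone $\{|\delta\varsigma|\le|\delta u|,\ \delta u\neq0\}$. This holds both for tangent vectors and for differences of points of $\Omega$.

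Suppose that the orbits that stay in $\Omega$ and satisfy $(\hat x_k,z_k)\to0$ have positive measure. By the theorems of Fubini and Egorov, some slice $\{\varsigma=\text{const}\}$ contains a compact set $\mathcal K$ of such states, of positive three-dimensional volume, on which $\hat x_k\to0$ uniformly. By the cone property, the map $\Psi_k:u_0\mapsto u_k$ is injective on $\mathcal K$.

We first bound the volume of $\Psi_k(\mathcal K)$ from above. Since $q>0$, (16) shows that $z_k$ increases to $0$ and that $hb\sum|z_k|\le\eta$. Thus $|z_k|\le C/k$. Also $|\hat\ell_k|\le Ck$ for $k\ge1$. Hence

$$\operatorname{vol}\Psi_k(\mathcal K)\le o(1)\cdot\frac Ck\cdot Ck\longrightarrow0. \tag{17}$$

We next bound it from below. Put $B_k=e^{2\hat\ell_k}\asymp q_k$, so that $\sum B_k\le C$ by (16). At time $k$, the image of the tangent space of the slice is a graph $\delta\varsigma=K_k\delta u$, with $\|K_k\|\le1$ and $K_0=0$. Let $T_k$ be the induced one-step map on $\delta u$. Let $e_3$ be the $\hat\ell$ direction, and put $\nu_k=K_ke_3$.

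The Jacobian of the update sends $(e_3,0)$ to $(e_3,0)+O(B_k)$. Therefore

$$T_ke_3=e_3+O(\eta|\nu_k|+B_k),\qquad K_{k+1}T_ke_3=S_\infty\nu_k+O(\eta|\nu_k|+B_k).$$

It follows that $|\nu_{k+1}|\le\theta|\nu_k|+CB_k$ for some $\theta<1$, and so $\sum|\nu_k|\le C$. By (16), the first two rows of the bounded matrix $T_k$ are $(1,-hb,0)$ and $(0,1,0)+O(B_k)$. Thus

$$\det T_k=1+O(\eta|\nu_k|+B_k).$$

Each factor is close to $1$ and the errors are summable, so $\det\nabla\Psi_k=\prod_{j<k}\det T_j\ge1/C$ on $\mathcal K$. By injectivity, $\operatorname{vol}\Psi_k(\mathcal K)\ge\operatorname{vol}(\mathcal K)/C$. This contradicts (17), so these orbits also form a null set.

Steps 2–5 prove the claim for almost every state.

*Step 6: noisy starts.* Since $b,c\ne0$, the transfer function (12) has degree three, so the linear system from gradients to states is controllable. The state after three steps is therefore an invertible affine function of the three gradients used. Those gradients depend on the noise through a triangular diffeomorphism. The state after three steps thus has a density, and it avoids the null set almost surely. ∎
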